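# Small Denominators for Directed Cut Problems

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The LP relaxation of directed multicut has a polynomial integrality gap. We ask what remains of this gap when edge lengths may be multiples of $1/q$, where $q$ depends on the LP value but not on the size of the graph. Suppose all edge weights are at least 1 and the LP value is $W$. We show that for every $q\ge \mathrm{poly}(W/\epsilon)$ there is such a solution of cost at most $(2+\epsilon)W$, for any number of source-sink pairs. The constant 2 is optimal: cost $(2-\epsilon)W$ can require $q\ge 2^{\epsilon W}/(4W)$, even with two pairs. Consequently, in a directed network with capacities at least 1 and maximum multicommodity flow $W$, the capacities of $\mathrm{poly}(W/\epsilon)$ edges already bound the flow by $(2+\epsilon)W$. We obtain a similar result for directed sparsest cut.

**Keywords:** directed multicut, directed sparsest cut, linear programming relaxation, level cuts, fractionality

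## 1. INTRODUCTION

Agarwal, Alon and Charikar [1] round the directed multicut LP in two stages, following Gupta [9]. They first delete the edges that the LP makes long, which costs little. The rest of their algorithm, with its level cuts, covers and charging sets, deals with the short edges. This suggests asking whether the LP needs its short edges at all.

*Is there always a nearly optimal LP solution whose lengths are multiples of $1/q$, for some $q$ that depends only on the LP value?*

Equivalently, we want a multiset of edges that meets every source-sink path $q$ times and costs about $q$ times the LP value. Problems with such requirements are known as hurdle problems [8]. Here an edge may be taken more than once.

Assume the weights are at least 1, and let $W$ be the LP value. For $q=1$ we are asking about the flow-cut gap. Cheriyan, Karloff and Rabani [6] bounded it by a function of $W$ alone, and Gupta's argument gives $O(W)$. The ratio $\tilde O(n^{11/23})$ of [1] was recently improved by Bodwin and Samborska [3] to $\min(n^{1/3},W^{1/2})\cdot n^{o(1)}$. Chuzhoy and Khanna [7] gave instances with gap $\tilde\Omega(n^{1/7})$, in which $W$ is polynomial in $n$. The support of a solution with denominator $q$ is a multicut of at most $q$ times its cost. Their instances therefore rule out a constant factor unless $q\ge W^{\Omega(1)}$.

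For larger $q$, we know of no earlier bound better than that of an integral multicut, unless $q$ may grow with the graph. Rounding each length up needs $q$ to grow with the number of edges. The sampling argument for sparse solutions [10] needs $q$ to grow with the logarithm of the number of paths.

We show that polynomial denominators reduce the gap to a constant, and we determine the constant. **For $W^{97}\le q\le 2^{o(W)}$, the worst-case ratio between the best solution with denominator $q$ and the LP optimum tends to 2 as $W\to\infty$.** The upper bound does not depend on the number of vertices or pairs, and the solution can be found in polynomial time. We have not tried to optimize the exponent. The result does not improve the approximation ratio for integral multicut.

The result is also an approximate max-flow min-cut theorem. A single-commodity flow of value $W$ is limited by at most $W$ bottleneck edges. For many commodities in a digraph, we show that $\mathrm{poly}(W/\epsilon)$ edges limit the flow up to a factor $2+\epsilon$. A factor $2-\epsilon$ can require exponentially many.

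We use level cuts and Gupta's disjointness argument as presented in [1]. Our covering by few paths is modeled on the covers there. The constant 2 comes from a simple fact: of three paths through two common places, two visit them in the same order. Bodwin [2] used this fact for distance preservers. Our lower bound is an entropy argument on a recursive graph modeled on the two-terminal example of Chekuri and Madan [5]. Theorem 3.1 is analogous to the one-sided $\epsilon$-approximants of Bukh and Nivasch [4] for convex sets, but we do not use their methods.

## 2. PRELIMINARIES

We are given a digraph $G=(V,E)$, positive weights $w_e$, and pairs $(s_i,t_i)$ with $s_i\ne t_i$. The multicut LP is

$$\min \sum_e w_el_e\quad\text{s.t.}\quad \sum_{e\in P}l_e\ge1\ \text{ for every } s_i\text{-}t_i\text{ path }P,\qquad l\ge0 .$$

Its value $OPT_{LP}$ equals the maximum multicommodity flow under the capacities $w_e$. We assume that some pair is connected.

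### 2.1 Definitions

Paths are simple. We write $l(S)$ for the total length of a set of edges $S$, and $d(u,v)$ for the distance from $u$ to $v$ under $l$. A solution is *$1/q$-integral* if all its values are multiples of $1/q$.

In constructing and analyzing the algorithm, we assume $l(E)\le1$ and $0<\epsilon\le1/2$. We use four scales:

$$\tau=\epsilon^{96},\qquad \sigma=\epsilon^{93},\qquad \delta=\epsilon^{77},\qquad \Lambda=\epsilon^{46}.$$

Note that $\tau\le\epsilon/10$, $4\tau\le\sigma$ and $3\delta\le\Lambda$. We subdivide edges so that every $l_e\le\tau$. At the end, an original edge receives the sum of the values on its pieces. All hidden constants are absolute.

### 2.2 Level Cuts of a Potential

A *potential* is a function $\psi:V\to\mathbb R$ with $\psi(v)-\psi(u)\le l_e$ for every edge $e=(u,v)$. Given $q>0$ and $\theta\in[0,1)$, we cut $\psi$ at levels $1/q$ apart by setting

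$$\mathrm{cut}_\psi(e)=\max\{0,\ \lfloor q\psi(v)+\theta\rfloor-\lfloor q\psi(u)+\theta\rfloor\}.$$

For uniformly random $\theta$,

$$\mathbb E[\mathrm{cut}_\psi(e)]\le ql_e. \tag{1}$$

For every $\theta$ and every path $P$ from $u$ to $v$,

$$\sum_{e\in P}\mathrm{cut}_\psi(e)\ge q(\psi(v)-\psi(u))-1. \tag{2}$$

### 2.3 Landmarks from Gupta's Argument

The following consequence of the disjointness argument [9, 1] lets us preserve distances from only a few vertices. We include the proof for completeness.

**Lemma 2.1.** *There is a set of $M=O(\epsilon^{-2})$ vertices, called landmarks, such that every path from $s$ to $t$ with $d(s,t)\ge\epsilon$ contains a landmark $x$ with $d(s,x)<\epsilon$.*

**Proof.** Start with $F=\emptyset$. Distances always refer to $G$. While some $s$ reaches some $t$ in $G-F$ with $d(s,t)\ge\epsilon$, let $H$ consist of the edges on $s$-$t$ walks in $G-F$. By averaging, there is an $r\in[2\epsilon/5,3\epsilon/5]$ for which at most $5l(H)/\epsilon$ edges $(u,v)\in H$ satisfy $d(s,u)\le r<d(s,v)$. Add these edges to $F$.

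Let $A$ be the set of vertices of $H$ with $d(s,\cdot)\le r$, and let $B$ be the rest. After this round, no vertex of $A$ reaches a vertex of $B$.

Consider an edge of $H$ with tail $u$. If $u\in A$, a $u$-$t$ path in $H$ ends with a subpath inside $B$ of length at least $3\epsilon/10$. So the total length of the edges reachable from $u$ drops by at least $3\epsilon/10$. If $u\in B$, an $s$-$u$ path begins with a subpath inside $A$ of length at least $3\epsilon/10$. So the total length of the edges that reach $u$ drops by at least that much.

Each edge therefore belongs to $H$ in $O(1/\epsilon)$ rounds, and $|F|=O(\epsilon^{-2})$. Take the tails of the edges in $F$ as landmarks. A path as in the statement contains an edge of $F$. The tail $x$ of the first such edge is reachable from $s$ in $G-F$, so $d(s,x)<\epsilon$. ∎

## 3. THE ROUNDING ALGORITHM

The algorithm takes $l$, $\epsilon$ and a number $q\ge1/\tau$. The terms in steps 2–4 are defined in Sections 4 and 5.

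**Algorithm *Two-Leaders***

1. Find the landmarks, and use the distances from them as coordinates.
2. Choose a cover, a net on it, and links between nearby net points.
3. Solve an LP for the lengths of the links. From its dual choose routes $R_1,\dots,R_K$, with potentials $\psi_1,\dots,\psi_K$.
4. Partition $V$ into cells, and give each cell at most two leaders from $\{1,\dots,K\}$.
5. Pick $\theta\in[0,1)$ uniformly. For each edge $e=(u,v)$, output $y_e=\sum_a\mathrm{cut}_{\psi_a}(e)$, where $a$ ranges over the leaders of the cell containing $u$.

Our main theorem does not mention weights or pairs.

**Theorem 3.1 (Main).** *There is a constant $c$ with the following property. Let $l\ge0$ be edge lengths on a digraph with $l(E)\le1$. Let $0<\epsilon\le1$, and let $q\ge c\,\epsilon^{-96}$ be real. Then there is a random $y:E\to\mathbb Z_{\ge0}$ such that*

- *$\mathbb E[y_e]\le2ql_e$ for every edge $e$, and*
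- *in every outcome, $y(P)\ge q\,(d(s,t)-\epsilon)$ for all vertices $s,t$ and every $s$-$t$ path $P$.*

**Theorem 3.2.** *There is a constant $c'$ with the following property. Let $l$ be feasible for the multicut LP, let $0<\epsilon\le1$, and let $q\ge c'(l(E)/\epsilon)^{96}$ be an integer. Then some $1/q$-integral feasible solution costs at most $(2+\epsilon)\sum_ew_el_e$.*

*In particular, if all weights are at least 1 and $OPT_{LP}=W$, then cost $(2+\epsilon)W$ is attainable for every integer $q\ge c'(W/\epsilon)^{96}$.*

**Theorem 3.3.** *For every integer $W\ge1$ there is an instance with unit weights, two pairs and $OPT_{LP}=W$ in which*

- *every feasible solution supported on $N$ edges costs at least $2W-\log_2(2N)$, and*
- *every $1/q$-integral feasible solution costs at least $2W-\log_2(4Wq)$.*

Together, Theorems 3.2 and 3.3 give the limit 2 stated in the introduction. Theorems 3.1 and 3.2 are proved in Section 6, and Theorem 3.3 in Section 7.

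## 4. LINKS AND ROUTES

### 4.1 Key Ideas in Our Proof

By (1), level cuts in all $M$ coordinates cost $M$ times the fractional solution. We want each small part of the graph to use only two potentials.

Suppose that everything we had to protect lay on a few shortest paths. Two shortest paths that visit two distant places in the same order have nearly equal lengths in between. The level cuts of one then also serve the other. Among any three paths through these places, two are related in this way.

The difficulty is that a path of $G$ need not resemble any shortest path. It may even use the edges of a shortest path in reverse order. We therefore describe all paths by short virtual arcs, called links, and give each link its own length. We then lower these lengths as far as possible while nearly preserving distances. LP duality now puts almost all link length on a few shortest paths.

The number of these paths depends on $\epsilon$, but not on the scale $\sigma$ of the links. This lets us choose the scales afterwards.

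### 4.2 Structural Definitions

For a landmark $x$, let $\phi_x(v)=\min\{1,d(x,v)\}$. This is a potential. Define

$$D(u,v)=\max\Big\{0,\ \max_x\,(\phi_x(v)-\phi_x(u))\Big\},\qquad \rho(u,v)=\max\{D(u,v),D(v,u)\}.$$

Both functions satisfy the triangle inequality, and $\rho$ is symmetric. We have $D\le1$, and $D(u,v)\le l_e$ for every edge $e=(u,v)$. If a landmark $x$ reaches $t$, then $D(x,t)=d(x,t)$.

Along any path, each $\phi_x$ rises by at most 1 in total, and hence falls by at most 2. So

$$\text{every path has }\rho\text{-length at most }3M. \tag{3}$$

**Cover.** As long as some path has length more than $\epsilon$ on edges outside the paths already chosen, choose it. At most $1/\epsilon$ paths are chosen. Call their vertices and edges *covered*. Every path now has uncovered length at most $\epsilon$.

**Net.** On each chosen path, mark the first vertex. Continue along the path, and mark a vertex whenever the $\rho$-length since the last mark exceeds $\tau$. The marked vertices form the *net*. Every covered vertex is within $\rho$-distance $\tau$ of a net point. By (3), the net has $N=O(\epsilon^{-3}/\tau)$ points.

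**Links.** A *link* is an ordered pair $(u,v)$ of distinct net points with $\rho(u,v)\le\sigma$.

Given nonnegative lengths $\lambda$ on the links, form an auxiliary multigraph on $V$. It has a *jump* of length $D(u,v)$ for every ordered pair $(u,v)$, and an arc of length $\lambda(h)$ for every link $h$. Let $d_\lambda$ be its distance function. Note that $d_\lambda\le D$.

### 4.3 Link Lemma

**Lemma 4.1 (Link Lemma).** *There are link lengths $\lambda^0$ of total $O(\epsilon^{-13})$ such that $d_{\lambda^0}\ge D-\epsilon$.*

**Proof.** We may assume $N>0$. Let $\Delta=4\sigma N/\epsilon$. While some remaining net point has more than $\Delta$ remaining net points within $\rho$-distance $\sigma$, remove those points as a cluster centered at it. At most $N/\Delta$ clusters are formed.

Set $\lambda^0=D$ on the links joining two remaining points, and $\lambda^0=0$ on all other links. Since $\sigma N=O(\epsilon^{-6})$, the total length is at most

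$$N\Delta\sigma=4(\sigma N)^2/\epsilon=O(\epsilon^{-13}).$$

Assign each link of the second kind to a cluster containing one of its ends. Both of its ends are within $2\sigma$ of that cluster's center.

Now take any path from $u$ to $v$ in the auxiliary multigraph. Find its first assigned link, and its last link assigned to the same cluster. Replace these two links and everything between them by one jump, of length at most $4\sigma$. Repeat on the rest of the path.

Each cluster is used at most once, so the length grows by at most $4\sigma N/\Delta=\epsilon$. Every arc now has its $D$-length, so the new length is at least $D(u,v)$. ∎

### 4.4 Route Lemma

Let $\lambda$ be an optimal solution of the *link LP*:

$$\min\sum_h\lambda(h)\quad\text{s.t.}\quad d_\lambda(u,v)\ge D(u,v)-2\epsilon\ \text{ for all }u,v,\qquad\lambda\ge0. \tag{4}$$

Put $U=\sum_h\lambda^0(h)$. By Lemma 4.1, $\sum_h\lambda(h)\le U=O(\epsilon^{-13})$.

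**Lemma 4.2 (Route Lemma).** *There are $K=O(\epsilon^{-15})$ shortest paths $R_1,\dots,R_K$ in the auxiliary multigraph for $\lambda$ such that the links on none of them have total length at most $\epsilon$.*

**Proof.** Assume $\lambda\neq0$. For a path $R$ from $u$ to $v$, let $b_R$ be $D(u,v)-2\epsilon$ minus the total length of the jumps of $R$. The constraints of (4) say that $\sum_{h\in R}\lambda(h)\ge b_R$ for every $R$.

The dual maximizes $\sum_Rb_Rf_R$ over $f\ge0$, subject to $\sum_{R\ni h}f_R\le1$ for each link $h$. Let $f$ be optimal, and put $|f|=\sum_Rf_R$. The dual value is nonnegative, and $\lambda^0$ satisfies every constraint with slack at least $\epsilon$. Hence

$$\epsilon|f|\le\sum_Rf_R\Big(\sum_{h\in R}\lambda^0(h)-b_R\Big)\le U .$$

By complementary slackness, a path with $f_R>0$ has length $D(u,v)-2\epsilon$, so it is a shortest path. Also, every link of positive length carries flow exactly 1.

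Sample $K$ paths independently, with probabilities $f_R/|f|$. A link of positive length is missed with probability at most $e^{-K/|f|}$. Since $|f|=O(\epsilon^{-14})$, some $K=O(\epsilon^{-14}\log(1/\epsilon))$ makes the expected missed length at most $\epsilon$. ∎

We call $R_1,\dots,R_K$ the *routes*. Let $\psi_j(v)\in[0,1]$ be the $d_\lambda$-distance to $v$ from the start of $R_j$. Then

$$\psi_j(v)-\psi_j(u)\le d_\lambda(u,v)\le D(u,v)\le\rho(u,v). \tag{5}$$

In particular, $\psi_j$ is a potential for the original lengths $l$. Along $R_j$, it increases on each arc by exactly the length of that arc.

For an arc $h=(u,v)$ of a route, let $\mathrm{lag}_i(h)$ be the length of $h$ minus $\psi_i(v)-\psi_i(u)$. Lags are nonnegative by (5), and $\mathrm{lag}_j$ vanishes on $R_j$.

## 5. THE LEADER SCHEME

### 5.1 Cells and Leaders

For $\xi\in[0,\delta)$, put two vertices in the same *cell* if they agree on $\lfloor(\phi_x+\xi)/\delta\rfloor$ for every landmark $x$. A cell has $\rho$-diameter at most $\delta$. By (5), each $\psi_j$ varies by at most $\delta$ on it. Fix one vertex in each cell $C$, and write $\psi_j(C)$ for the value there.

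A link is *inner* if its two ends lie in the same cell. It is *deep* if all vertices within $\rho$-distance $\sigma$ of its tail lie in the same cell. Deep links are inner.

For uniformly random $\xi$, a link fails to be deep with probability at most $2M\sigma/\delta$. We fix $\xi$ so that

$$\text{the links that are not deep have total length at most }2MU\sigma/\delta=O(\epsilon). \tag{6}$$

**Definition 5.1.** Routes $R_i$ and $R_j$ are *parallel at a cell $C$* if both visit $C$, and both visit a cell $C'$ for which

$$\psi_i(C')-\psi_i(C)\quad\text{and}\quad\psi_j(C')-\psi_j(C)$$

are either both at least $2\Lambda$ (the *forward* case) or both at most $-2\Lambda$ (the *backward* case).

Let $m_j(C)$ be the total length of the inner links of $R_j$ in $C$. Consider only the routes with $m_j(C)>0$. If there are none, $C$ has no leaders. Otherwise:

- The *first leader* $a$ maximizes $m_a(C)$.
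- The *second leader* $b$ maximizes $m_b(C)$ among the other routes that are not parallel to $R_a$ at $C$, if there are any.

A route with $m_j(C)>0$ is *stray* in $C$ if it is not a leader and is parallel to no leader at $C$. In that case both leaders exist, and

$$m_j(C)\le m_b(C)\le m_a(C). \tag{7}$$

### 5.2 Parallel Lemma

**Lemma 5.2 (Parallel Lemma).** *Fix $i\ne j$. Over the inner links of $R_j$ in cells at which $R_i$ and $R_j$ are parallel, the sum of $\mathrm{lag}_i$ is at most $16\delta/\Lambda$.*

**Proof.** Suppose both routes visit cells $C_1$ and $C_2$, and both $\psi_i$ and $\psi_j$ are larger at $C_2$ by at least $2\Lambda$. Take any vertices $u\in C_1$ and $v\in C_2$ of $R_j$, and any vertices $u'\in C_1$ and $v'\in C_2$ of $R_i$. Then $u$ precedes $v$ on $R_j$, and $u'$ precedes $v'$ on $R_i$. Therefore

$$\begin{aligned}\psi_j(v)-\psi_j(u)&\le\psi_j(v')-\psi_j(u')+2\delta\\&\le d_\lambda(u',v')+2\delta\\&=\psi_i(v')-\psi_i(u')+2\delta\\&\le\psi_i(v)-\psi_i(u)+4\delta.\end{aligned}$$

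So the sum of $\mathrm{lag}_i$ along $R_j$ from $u$ to $v$ is at most $4\delta$.

Group the inner links of $R_j$ by the value of $\lfloor\psi_j/\Lambda\rfloor$ at their tails. There are at most $2/\Lambda$ groups. Fix a group, and consider its links in cells where the forward case holds.

Let $u$ be the tail of the first such link, and let $v$ be a vertex of $R_j$ in the corresponding cell $C'$. Then

$$\psi_j(v)\ge\psi_j(u)+2\Lambda-2\delta\ge\psi_j(u)+\Lambda+\delta .$$

Every link of the group has $\psi_j<\psi_j(u)+\Lambda+\delta$ at its head. All the links under consideration thus lie between $u$ and $v$, and their lags sum to at most $4\delta$.

The backward case is symmetric, starting from the head of the last such link. Each group therefore contributes at most $8\delta$. ∎

### 5.3 Triple Lemma

**Lemma 5.3 (Triple Lemma).** *Fix distinct $a,b,j$. Over the cells $C$ with first leader $a$ and second leader $b$ in which $R_j$ is stray, the sum of $m_j(C)$ is at most $15\Lambda$.*

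**Proof.** Fix one such cell $C_0$, and let $C$ be any such cell. All three routes visit both cells. Suppose that $|\psi_i(C)-\psi_i(C_0)|\ge2\Lambda$ for each $i\in\{a,b,j\}$. Two of the three differences have the same sign, so two of the routes are parallel at $C_0$. This contradicts the choice of $C_0$.

We may therefore assign $C$ to an index $i\in\{a,b,j\}$ with $|\psi_i(C)-\psi_i(C_0)|<2\Lambda$. By (7), $m_j(C)\le m_i(C)$.

In the cells assigned to $i$, the values of $\psi_i$ lie in an interval of length $4\Lambda+2\delta\le5\Lambda$. Since $\psi_i$ measures length along $R_i$, the numbers $m_i(C)$ over these cells sum to at most $5\Lambda$. Summing over the three indices proves the lemma. ∎

### 5.4 Loss Analysis

We now keep only the part of each link's length that a leader accounts for. For a deep link $h=(u,v)$ in a cell $C$, let $\lambda'(h)$ be the maximum of 0 and the numbers $\psi_a(v)-\psi_a(u)$, over the leaders $a$ of $C$. For all other links, let $\lambda'(h)=0$. By (5), $0\le\lambda'\le\lambda$.

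**Lemma 5.4.** $d_{\lambda'}\ge D-O(\epsilon)$.

**Proof.** A path uses each link at most once. By (4), it is enough to show that $\sum_h(\lambda(h)-\lambda'(h))=O(\epsilon)$.

Links on no route contribute at most $\epsilon$, by Lemma 4.2. Links that are not deep contribute $O(\epsilon)$, by (6). Every other link $h$ of positive length is deep in some cell $C$ and lies on some route $R_j$. There are three cases.

**Case 1:** $j$ is a leader of $C$. Then $\lambda'(h)=\lambda(h)$.

**Case 2:** $R_j$ is parallel at $C$ to a leader $i\neq j$. The loss is at most $\mathrm{lag}_i(h)$. By Lemma 5.2, these losses total at most $16K^2\delta/\Lambda=O(\epsilon^{-30+31})$.

**Case 3:** $R_j$ is stray in $C$. The loss is at most $\lambda(h)$. By Lemma 5.3, these losses total at most $15K^3\Lambda=O(\epsilon^{-45+46})$. ∎

## 6. PROOF OF THE MAIN THEOREM

**Proof of Theorem 3.1.** The cells and leaders do not depend on $\theta$, and each cell has at most two leaders. So (1) gives $\mathbb E[y_e]\le2ql_e$.

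Fix $\theta$ and a path $Q$ from $x$ to $t$. We first show that

$$d_{\lambda'}(x,t)\le y(Q)/q+O(\epsilon). \tag{8}$$

Split $Q$ greedily into maximal subpaths of $\rho$-length at most $\sigma/2$, called pieces, with one connecting edge between consecutive pieces. A piece together with the next connecting edge has $\rho$-length more than $\sigma/2$. By (3), there are at most $6M/\sigma+1$ pieces.

Consider a piece that contains a covered vertex. Let $u$ and $v$ be its first and last covered vertices, and let $Q'$ be the subpath between them. Choose net points $\bar u$ and $\bar v$ within $\rho$-distance $\tau$ of $u$ and $v$, respectively. We claim that

$$d_{\lambda'}(\bar u,\bar v)\le y(Q')/q+3\tau. \tag{9}$$

This is clear if $\bar u=\bar v$. Otherwise $h=(\bar u,\bar v)$ is a link, since $\sigma/2+2\tau\le\sigma$. The claim is again clear if $\lambda'(h)=0$.

In the remaining case, $h$ is deep in a cell $C$, and $\lambda'(h)=\psi_a(\bar v)-\psi_a(\bar u)$ for a leader $a$ of $C$. Every vertex of $Q'$ is within $\rho$-distance $\sigma$ of $\bar u$, so $Q'$ lies in $C$. By (2), (5) and $q\ge1/\tau$,

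$$y(Q')/q\ge\psi_a(v)-\psi_a(u)-\tau\ge\lambda'(h)-3\tau .$$

This proves (9). Adding the jumps from $u$ to $\bar u$ and from $\bar v$ to $v$ gives $d_{\lambda'}(u,v)\le y(Q')/q+5\tau$.

Every edge of $Q$ outside the subpaths $Q'$ is uncovered or is a connecting edge. Traverse each such edge $e$ by a jump, of length at most $l_e$. The uncovered edges contribute at most $\epsilon$ in total, and each connecting edge contributes at most $\tau$. Hence

$$d_{\lambda'}(x,t)\le y(Q)/q+\epsilon+6\tau(6M/\sigma+1).$$

Since $M\tau/\sigma=O(\epsilon)$, this is (8).

Now let $P$ be any $s$-$t$ path. If $d(s,t)<\epsilon$, there is nothing to prove. Otherwise let $x$ be the landmark on $P$ given by Lemma 2.1, and let $Q$ be the part of $P$ from $x$ to $t$. By (8) and Lemma 5.4,

$$y(P)/q\ge D(x,t)-O(\epsilon)=d(x,t)-O(\epsilon)\ge d(s,t)-O(\epsilon).$$

Running the algorithm with $\epsilon$ divided by a suitable constant proves the theorem. ∎

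### 6.1 Rounding the Multicut LP

**Proof of Theorem 3.2.** Put $T=l(E)\ge1$. Apply Theorem 3.1 to the lengths $l/T$, with error $\epsilon/(3T)$ and with $q'=qT/(1-\epsilon/3)$ in place of $q$. Every $s_i$-$t_i$ path $P$ then has

$$y(P)\ge q'(1-\epsilon/3)/T=q.$$

So $y/q$ is feasible and $1/q$-integral. Its expected cost is at most

$$\frac{2}{1-\epsilon/3}\sum_ew_el_e\le(2+\epsilon)\sum_ew_el_e .$$

For the last assertion, take $l$ optimal. Weights at least 1 give $l(E)\le W$. ∎

### 6.2 Running Time

The solution in Theorem 3.2 can be found in time polynomial in the input size, $1/\epsilon$ and $\log q$. We may assume $l_e\le1$, so $T\le|E|$.

The link LP has a shortest path separation oracle. The ellipsoid method therefore also gives a dual optimum of polynomial support. We choose routes from it greedily, each time covering at least a $1/|f|$ fraction of the link length still missed. The shifts $\xi$ and $\theta$ each have polynomially many combinatorially distinct values, and we try them all.

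Only the cover needs care, since finding a long path is hard. Start with an empty cover, run the algorithm, and test its guarantee by shortest path computations. The properties of the cover that we used are its size and the bound on the uncovered length of $Q$. A path that violates the guarantee thus has uncovered length more than $\epsilon$. Add it to the cover and restart. This happens at most $1/\epsilon$ times, where $\epsilon$ is the algorithm's parameter.

## 7. THE FACTOR 2 IS NECESSARY

**Proof of Theorem 3.3.** Start with vertices $0,1,\dots,2^W$. For every dyadic interval $I=[a,b]\subseteq[0,2^W]$ of length at least 2, with midpoint $m$, add two vertices $m^-,m^+$ and six unit-weight edges:

$$a\to m^-,\quad b\to m^-,\quad m^-\to m,\quad m\to m^+,\quad m^+\to a,\quad m^+\to b .$$

Call these edges the *gadget* of $I$. The pairs are $(0,2^W)$ and $(2^W,0)$.

Give the edges $m^-\to m$ and $m\to m^+$ length $(m-a)/2^W$, and give the other edges length 0. A move between numbered vertices then has length equal to its displacement divided by $2^W$, so this solution is feasible. Each of the $W$ interval sizes contributes cost 1. Each size also supplies a path from $0$ to $2^W$, and these paths are edge-disjoint. Hence $OPT_{LP}=W$.

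Let $z$ be a feasible solution supported on $N$ edges, with distance function $d_z$. For every dyadic interval $I=[a,b]$, including the unit intervals, put

$$r(I)=\tfrac12\big(d_z(a,b)+d_z(b,a)\big).$$

The whole interval has $r\ge1$. If $I_0$ and $I_1$ are the halves of $I$, then $r(I)\le r(I_0)+r(I_1)$. Working from the top down, we can therefore choose a probability distribution $p$ on the unit intervals with $p(I)\le r(I)$ for every dyadic $I$.

The gadget of $I$ contains a cycle through $a$ and $m$, and a cycle through $b$ and $m$. Its cost is thus at least

$$2\max\{p(I_0),p(I_1)\}=2p(I)-2\min\{p(I_0),p(I_1)\}.$$

The binary entropy function satisfies $H(x)\ge2\min\{x,1-x\}$. Sum over the gadgets with $p(I)>0$ and use the chain rule for entropy:

$$\sum_ez_e\ \ge\ 2W-\sum_Ip(I)\,H\!\left(\frac{p(I_0)}{p(I)}\right)\ =\ 2W-H(p).$$

If a unit interval has positive probability, then the gadget of its parent meets the support of $z$. So $p$ is supported on at most $2N$ intervals, and $H(p)\le\log_2(2N)$. This proves the first statement.

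A $1/q$-integral solution of cost at most $2W$ has $N\le2Wq$, which gives the second. ∎

## 8. APPLICATION TO FLOWS AND DIRECTED SPARSEST CUT

Suppose we keep the capacity constraints on a set of edges $S$ and drop all the others. By LP duality, the maximum multicommodity flow then equals the cost of the cheapest feasible length function supported on $S$. When the weights are at least 1, a $1/q$-integral solution of cost at most $3W$ has at most $3Wq$ edges in its support. Theorems 3.2 and 3.3 therefore give the following.

**Corollary 8.1.** *Let a directed network have capacities at least 1 and maximum multicommodity flow $W>0$, and let $0<\epsilon\le1$. There is a set of $O((W/\epsilon)^{97})$ edges whose capacities alone bound the flow by $(2+\epsilon)W$. For the bound $(2-\epsilon)W$, at least $2^{\epsilon W-1}$ edges can be necessary.*

In directed sparsest cut, pair $i$ has a demand $\mathrm{dem}_i>0$. The LP minimizes the ratio

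$$\frac{\sum_ew_el_e}{\sum_i\mathrm{dem}_i\,d(s_i,t_i)},$$

and its value $\Phi$ is the maximum concurrent throughput. Since Theorem 3.1 controls all distances at once, we need no reduction to multicut.

**Corollary 8.2.** *Suppose all weights are at least 1 and every pair is connected. Let $F=\Phi\sum_i\mathrm{dem}_i$ be the total concurrent flow, and let $0<\epsilon\le1$. Then some integer length function of total length $O(((F+1)/\epsilon)^{96})$ has ratio at most $(2+\epsilon)\Phi$. A ratio of $(2-\epsilon)\Phi$ can require a support of $2^{\epsilon F-1}$ edges.*

**Proof.** Scale an optimal $l$ so that $\sum_ew_el_e=1$. Then $l(E)\le1$. Apply Theorem 3.1 with error $\epsilon/(3(F+1))$ and the least permitted $q$, and fix an outcome with $\sum_ew_ey_e\le2q$. The denominator of the ratio for $y$ is at least

$$q\Big(\frac1\Phi-\frac{\epsilon}{3(F+1)}\sum_i\mathrm{dem}_i\Big)\ge\frac{q(1-\epsilon/3)}{\Phi}.$$

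This gives the upper bound.

For the lower bound, give both pairs of Section 7 demand 1. For each interval size, send half a unit of flow in each direction. Together with the lengths given there, this shows that $\Phi=W/2$ and $F=W$. The entropy argument used only that $d_z(0,2^W)+d_z(2^W,0)\ge2$, so it applies unchanged. ∎

We leave two questions open. The first is the least exponent of $W$ that can replace 96 in Theorem 3.2; it is positive by [7]. The second is whether any denominator depending only on $W$ and $\epsilon$, necessarily exponential in $W$, achieves the factor $1+\epsilon$.
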